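# A Short Unified Analysis of Iterative Hypothesis Pruning for Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active Sequential Hypothesis Testing (SHT), a decision maker identifies an unknown hypothesis by choosing which experiments to sample. Vershinin, Cohen, and Gurewitz introduced three elimination algorithms for this task, called $\Phi$, $\Phi$-$\Delta$, and $I$. Their main result is that each achieves (i) error probability at most $\delta$, (ii) expected sample size $\Theta(\log(1/\delta))$, and hence (iii) average Bayes risk $\Theta(\delta\log(1/\delta))$. We give one short proof for all three algorithms, with the same threshold and no additional assumptions.

One supermartingale bounds the error. One potential function bounds the samples drawn while the true hypothesis survives, whatever the order of eliminations. The central limit theorem handles the samples drawn after a mistake. No overshoot estimate or asymptotic theory of multihypothesis tests is used.

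**Index Terms:** Active sequential hypothesis testing, hypothesis elimination, supermartingales, exponential families.

## I. Introduction

A sequential test lets the data determine how many samples to take. Wald [3] decided between two hypotheses by waiting for their Log-Likelihood Ratio (LLR) to leave an interval. Armitage [4] treated several hypotheses by running all pairwise comparisons together, and Dragalin, Tartakovsky, and Veeravalli [5] developed the asymptotic theory of such tests. Chernoff [6] allowed the Decision Maker (DM) to choose the experiment as well; see also [7].

Elimination algorithms maintain a shrinking list of candidates. Gan, Jia, and Li [8] use stages of fixed length. Vershinin, Cohen, and Gurewitz [1], [2] end each stage by a sequential test, which leads to the algorithms $\Phi$, $\Phi$-$\Delta$, and $I$. Lin et al. [9] study a different elimination algorithm, based on Track-and-Stop, and bound its sample size by summing over elimination orders.

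This paper reproves the main guarantee of [1], namely its Theorems 1 and 2 and Corollary 1. To our knowledge, [1] is the only earlier analysis covering all three algorithms, and it treats them separately. Its sample bounds invoke [5] for $\Phi$ and $\Phi$-$\Delta$, and Lorden's overshoot inequality [10] for $I$. Its treatment of clustering uses stochastic ordering and derivatives of the log-partition function.

The contributions are as follows.

- We reduce all three algorithms to four elementary properties (Lemma 2). Everything needed about clustering follows from one pointwise inequality (Lemma 1), without assuming a monotone sufficient statistic.
- We bound the sample size by a single telescoping sum that runs across all iterations (Lemma 4). The resulting bounds hold at every threshold, and for every action rule that splits the current candidates.
- We account for the samples drawn after the true hypothesis is discarded (Lemma 5). The per-iteration estimates of [1] do not cover these samples.

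Two further results of [1] play no role in the main proof: the leading constant of an iteration's length, and the NP-hardness of action selection. The Appendix gives short proofs of both.

The tools are classical. The error bound is the likelihood-ratio argument of Ville [11] and Wald [3]. Telescoping a potential is Foster's drift method [12], and logarithmic drift arguments for sequential problems appear in [13], [7]. Cutting time into windows to obtain a geometric tail is due to Stein [14]. Our contribution is the common formulation and the choice of potential that let these tools suffice.

## II. System Model

### A. Notation

Logarithms have base two. Densities may be continuous or discrete, and are identified when they agree almost everywhere. The Total Variation Distance (TVD) is
$$\|f-g\|_{\rm TV}=\tfrac12\int|f-g|=1-\int\min\{f,g\}.$$
Asymptotic notation refers to a fixed model.

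### B. Model

There is a set $\mathcal H$ of $H\ge2$ hypotheses and a finite set $\mathcal A$ of actions. The true hypothesis $\theta$ is uniform on $\mathcal H$, and $\mathbb P_\theta,\mathbb E_\theta$ are conditional on it. At step $n$ the DM chooses an action $A_n$ based on the past and receives a fresh sample $X_n\sim f_\theta^{A_n}$. All densities $f_h^a$ are known. We write $\mathcal F_n$ for the history of the first $n$ samples.

The assumptions are those of [1].

- **(A1)** Every action distinguishes some pair of hypotheses.
- **(A2)** Every pair of hypotheses is distinguished by some action.
- **(A3)** The densities of each action share a support, and $\log(f_i^a/f_j^a)$ has a finite second moment under $f_i^a$.

We record one consequence:
$$f_i^a\ne f_j^a\ \Longrightarrow\ 0<\operatorname{Var}_{f_\theta^a}\big(\log(f_i^a/f_j^a)\big)<\infty\quad\text{for every }\theta. \tag{1}$$
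The variance is finite because $\log(f_i^a/f_j^a)=\log(f_\theta^a/f_j^a)-\log(f_\theta^a/f_i^a)$. It is positive because two densities with a common support and a constant ratio are equal.

Let $N$ be the total number of samples and $p_e$ the probability of a wrong declaration. For a sample cost $\delta\in(0,1)$, the Average Bayes Risk (ABR) is $\delta\,\mathbb E[N]+p_e$.

## III. Preliminaries

### A. Two Classical Facts

*Ville's inequality* [11]. If $M_n$ is a nonnegative supermartingale with constant $M_0$, then $\mathbb P(\exists n:M_n\ge u)\le M_0/u$ for all $u>0$.

*The central limit theorem* [17, Theorem 27.1]. Standardize a sum of $m$ i.i.d. variables of finite positive variance. Its distribution function converges to the standard normal one as $m\to\infty$. The convergence is uniform because the limit is continuous.

### B. The Scalar Exponential Family

A Scalar Exponential Family (SEF) has densities $f_h(x)=\zeta(x)\exp\{\eta_hT(x)-A(\eta_h)\}$, where $A$ is convex.

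**Lemma 1.** *Let $f_i,f_k,f_j$ belong to one SEF, with $\eta_k$ in the closed interval between $\eta_i$ and $\eta_j$. Then:*

1. *on any sample sequence, the likelihood of $k$ is at least the smaller of the likelihoods of $i$ and $j$;*
2. $\|f_i-f_k\|_{\rm TV}\le\|f_i-f_j\|_{\rm TV}$;
3. $\mathbb E_{f_i}[f_j/f_k]\le1$.

*Proof.* Write $\eta_k=(1-s)\eta_i+s\eta_j$ with $s\in[0,1]$. Convexity of $A$ gives, pointwise,
$$f_k\ge f_i^{1-s}f_j^{\,s}.$$
Multiplying over the samples proves 1). In particular $\min\{f_i,f_k\}\ge\min\{f_i,f_j\}$, and integrating proves 2). For 3), integrate $f_if_j/f_k\le f_i^{\,s}f_j^{1-s}\le sf_i+(1-s)f_j$. ∎

Part 3) is well known; see [1, Lemma 3] and [15, Section 6.7]. Part 2) is proved in [1] for monotone $T$.

## IV. Sequential Hypothesis Elimination Framework

We restate the algorithms of [1] in a common notation. Fix a threshold $\gamma>0$. The DM keeps a set $\mathcal U$ of *alive* hypotheses, initially $\mathcal H$, and declares the last survivor.

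An iteration fixes an action $a$ and a partition of $\mathcal U$ into at least two *blocks*. It then samples $a$ until a stopping condition holds. Alive hypotheses in different blocks are called *rivals*.

Rivals $i,j$ are compared through representatives $i',j'$ of their respective blocks, which satisfy $f_{i'}^a\neq f_{j'}^a$. Put $R_{ij}=f^a_{i'}/f^a_{j'}$ for rivals, and $R_{ij}=1$ for all other pairs. Define the *scores*
$$L_{ij}(0)=0,\qquad L_{ij}(n+1)=L_{ij}(n)+\log R_{ij}(X_{n+1}),$$
using the ratios of the current iteration. Thus $L_{ji}=-L_{ij}$. Scores are never reset, and they stay constant after time $N$.

"At time $n$" means after sample $n$ has been processed and, if needed, a new iteration has been set up. The next action and the rivals at time $n$ are therefore determined by $\mathcal F_n$.

### A. The $\Phi$ Algorithm

The blocks are the classes of hypotheses with identical densities under $a$, so we may take $i'=i$ and $j'=j$. Among the actions that split $\mathcal U$, the DM chooses one maximizing the smallest nonzero TVD within $\mathcal U$. The iteration stops when some alive $i$ has $L_{ij}\ge\gamma$ for all its rivals $j$. Only the block of $i$ survives.

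Two alive hypotheses shared a block in every earlier iteration. Their score is therefore exactly the LLR of the current iteration.

### B. Per-Action Hypothesis Clustering: The $\Phi$-$\Delta$ Algorithm

Here, as in [1], the densities of each action belong to one SEF. Join two hypotheses when their TVD under $a$ is at most a radius $\varepsilon_a$. The connected components are the *clusters*, and the alive members of each cluster form a block. The graph may be built on either $\mathcal H$ or $\mathcal U$. The DM uses an action giving at least two blocks, lowering the radius if necessary.

Distinct clusters span disjoint parameter intervals. To see this, suppose $\eta_k$ lies in the span of a cluster, and follow a path from its lowest member to its highest. This gives members $i,j$, possibly equal, at TVD at most $\varepsilon_a$ and with $\eta_k$ between $\eta_i$ and $\eta_j$. By Lemma 1(2), $k$ belongs to that cluster.

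For rivals $i,j$, the representatives $i',j'$ are the members of their blocks that are closest in parameter. Consequently,
$$\eta_{i'}\text{ lies between }\eta_i\text{ and }\eta_{j'}. \tag{2}$$
Stopping and elimination are as in $\Phi$. Again, the score of two rivals is the LLR of their representatives over the current iteration.

### C. The $I$ Algorithm

Blocks and representatives are as in $\Phi$, and the action maximizes the largest TVD within $\mathcal U$. The iteration stops as soon as $L_{ij}\ge\gamma$ for some alive $i,j$, and every such $j$ is discarded. The score of two alive hypotheses is their LLR over all samples so far, as in [1, proof of Lemma 5]. In particular, the most likely alive hypothesis survives.

### D. Common Properties

By (A2), a splitting action always exists. Nothing below depends on which one is chosen. Each completed iteration discards at least one hypothesis and keeps at least one, so there are at most $H-1$ iterations.

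**Lemma 2.** *All three algorithms have the following properties.*

- **(P1)** *If $h$ is discarded at time $n$, then $L_{jh}(n)\ge\gamma$ for some $j$.*
- **(P2)** *At any time $n<N$, every alive $h$ has a rival $j$ with $L_{hj}(n)<\gamma$.*
- **(P3)** *At any time $n<N$, some rivals $h,j$ have $|L_{hj}(n)|<\gamma$.*
- **(P4)** *For rivals $h,j$ under action $a$, we have $\mathbb E_{f_h^a}[R_{jh}]\le1$.*

*Proof.* (P1) and (P2) are immediate from the stopping rules, as is (P3) for $I$.

For (P3) under $\Phi$ or $\Phi$-$\Delta$, let $h$ be the alive hypothesis of largest likelihood on the current iteration's samples. Take $j$ from (P2). It suffices to show $L_{hj}(n)\ge0$. For $\Phi$ this holds by the choice of $h$. For $\Phi$-$\Delta$, (2) and Lemma 1(1) show that $h'$ is at least as likely as the less likely of $h$ and $j'$, which is $j'$.

For $\Phi$ and $I$, the expectation in (P4) is $\int f_j^a=1$. For $\Phi$-$\Delta$, apply (2) and Lemma 1(3). ∎

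## V. Performance Analysis

Fix any of the three algorithms and a true hypothesis $\theta$. The constants $c,K,w$ below are positive and finite, and depend only on the densities.

### A. Bounding the Error Probability

Let $\mathcal E$ be the event that $\theta$ is ever discarded.

**Lemma 3.** $\mathbb P_\theta(\mathcal E)\le(H-1)2^{-\gamma}$.

*Proof.* By (P4), $M_n=\sum_{j\ne\theta}2^{L_{j\theta}(n)}$ is a nonnegative supermartingale with $M_0=H-1$. By (P1), it reaches $2^\gamma$ on $\mathcal E$. Apply Ville's inequality. ∎

A wrong declaration requires $\mathcal E$, which gives the first guarantee.

**Theorem 1 (Error Probability).** *For $\delta\in(0,1)$ and $\gamma=\log((H-1)/\delta)$, each of $\Phi$, $\Phi$-$\Delta$, and $I$ has $p_e\le\delta$.*

### B. Bounding the Expected Number of Samples

Write $N=N_1+N_2$, where $N_1$ counts the samples drawn while $\theta$ is alive and $N_2$ counts the rest.

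**Lemma 4.** $\mathbb E_\theta[N_1]\le(H-1)(1+\gamma/2)/c$.

*Proof.* For a rival $j$ of $\theta$, the ratio $R_{j\theta}$ is nonconstant by (1) and has mean at most one by (P4). Strict Jensen's inequality gives $\mathbb E_{f_\theta^a}\sqrt{R_{j\theta}}<1$. There are finitely many densities, so all these expectations are at most one constant $\rho<1$. Set
$$c=\log\frac2{1+\rho},\qquad Z_j(n)=2^{(\gamma-L_{\theta j}(n))/2},\qquad V_n=\sum_{j\ne\theta}\log\big(1+Z_j(n)\big).$$
If $j$ is not a rival of $\theta$ at time $n$, the next step leaves its term unchanged. If it is a rival, $Z_j$ is multiplied by $\sqrt{R_{j\theta}(X_{n+1})}$, and Jensen's inequality gives
$$\mathbb E_\theta\big[\log(1+Z_j(n+1))\mid\mathcal F_n\big]\le\log\big(1+\rho Z_j(n)\big).$$
So no term increases in conditional expectation.

On the event $\{N_1>n\}\in\mathcal F_n$, (P2) supplies a rival $j$ with $z=Z_j(n)>1$. Its term falls in conditional expectation by at least $\log\frac{1+z}{1+\rho z}\ge c$. Hence
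$$c\,\mathbb P_\theta(N_1>n)\le\mathbb E_\theta[V_n]-\mathbb E_\theta[V_{n+1}].$$
Summing over $n\ge0$ and using $V_n\ge0$ gives
$$c\,\mathbb E_\theta[N_1]\le V_0=(H-1)\log(1+2^{\gamma/2})\le(H-1)(1+\gamma/2).\qquad∎$$

The term $N_2$ needs its own argument, because the scores may have no drift once $\theta$ is gone. For example, take unit-variance Gaussians with means $(0,3,3)$ under one action and $(0,-1,1)$ under another. If the first hypothesis is true but is discarded under the first action, the remaining Wald test runs on a mean-zero random walk. We show that such iterations cost only $O(\gamma^2)$ samples on average, which the small probability of $\mathcal E$ absorbs.

**Lemma 5.** $\mathbb E_\theta[N_2]\le2(H-1)\lceil K(1+\gamma)^2\rceil\,\mathbb P_\theta(\mathcal E)$.

*Proof.* Put $m=\lceil K(1+\gamma)^2\rceil$. For $f_i^a\ne f_j^a$, let $W_m$ be a sum of $m$ independent copies of $\log(f_i^a/f_j^a)(X)$ with $X\sim f_\theta^a$. By (1), each copy has variance $\sigma^2\in(0,\infty)$. Let $e_m\to0$ be the uniform error in the central limit theorem. For every real $x$,
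$$\mathbb P(|x+W_m|<\gamma)\le\frac{2\gamma}{\sigma\sqrt{2\pi m}}+2e_m\le\frac1{\sigma\sqrt K}+2\sup_{l\ge K}e_l.$$
Choose $K$ so that the right side is at most $H^{-2}$ for all of the finitely many $(\theta,a,i,j)$.

At a time $n<N$, let $\tau$ be the number of samples the current iteration has yet to draw. If $\tau>m$, then by (P3) some score between rivals lies in $(-\gamma,\gamma)$ at time $n+m$. There are fewer than $H^2/2$ unordered pairs, so a union bound gives $\mathbb P_\theta(\tau>m\mid\mathcal F_n)\le1/2$, whatever the current scores. Repeating this every $m$ steps gives $\mathbb P_\theta(\tau>km\mid\mathcal F_n)\le2^{-k}$. Thus $\mathbb E_\theta[\tau\mid\mathcal F_n]\le2m$.

For each $r\le H-1$, apply this bound at the first time when iteration $r$ is in progress and $\theta$ is not alive. That stopping time is finite only on $\mathcal E$. So iteration $r$ contributes at most $2m\,\mathbb P_\theta(\mathcal E)$ to $\mathbb E_\theta[N_2]$. ∎

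**Theorem 2 (Expected Number of Samples).** *For each of $\Phi$, $\Phi$-$\Delta$, and $I$, every $\theta$, and every $\gamma>0$,*
$$\frac\gamma w\le\mathbb E_\theta[N]\le\frac{(H-1)(1+\gamma/2)}c+2(H-1)^2\lceil K(1+\gamma)^2\rceil2^{-\gamma}. \tag{3}$$
*In particular, $\gamma=\log((H-1)/\delta)$ gives $\mathbb E[N]=\Theta(\log(1/\delta))$ as $\delta\to0$.*

*Proof.* Lemmas 3–5 give the upper bound. In particular, the algorithm terminates almost surely.

For the lower bound, let $Y^a=\max_{i,j}|\log(f_i^a/f_j^a)|$ and $w=\max_{h,a}\mathbb E_{f_h^a}[Y^a]$, which is finite by (1). By (P1), some score moves from $0$ to at least $\gamma$ by time $N$. Since $\{N\ge n\}\in\mathcal F_{n-1}$,
$$\gamma\le\mathbb E_\theta\sum_{n=1}^NY^{A_n}(X_n)\le w\sum_{n\ge1}\mathbb P_\theta(N\ge n)=w\,\mathbb E_\theta[N].$$
The last term of (3) vanishes as $\gamma\to\infty$, so averaging over $\theta$ gives the final claim. ∎

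### C. Asymptotic Optimality and Action Selection

Theorems 1 and 2 use the same threshold, at which the ABR lies between $\delta\,\mathbb E[N]$ and $\delta\,\mathbb E[N]+\delta$. This gives asymptotic optimality in the sense of [1].

**Corollary 1 (Vanishing ABR).** *With $\gamma=\log((H-1)/\delta)$, each of $\Phi$, $\Phi$-$\Delta$, and $I$ has ABR $\Theta(\delta\log(1/\delta))$, which tends to zero as $\delta\to0$.*

The proof of the main result is now complete. The two remaining statements are [1, Lemmas 6 and 7] and [1, Theorem 3].

**Proposition 1 (Length of One Iteration).** *Consider an iteration of $\Phi$ or $\Phi$-$\Delta$ with a given alive set containing $\theta$, a given action $a$, and a given partition. Let $D$ be the minimum of $\mathbb E_{f_\theta^a}[\log R_{\theta j}]$ over the rivals $j$ of $\theta$. Then $D>0$, and the expected length of the iteration is $(1+o(1))\gamma/D$ as $\gamma\to\infty$.*

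The proof replaces the square root of $R_{j\theta}$ by a small power; see Appendix A.

**Theorem 3 (Hardness of Action Selection).** *Fix $\delta\in(0,1)$ and any of the three elimination rules, with $\gamma=\log((H-1)/\delta)$. Finding an action rule that minimizes $\mathbb E[N]$ is NP-hard, even for Bernoulli samples.*

The proof makes the noise so small that every iteration takes one sample; see Appendix B.

## VI. Conclusions

The guarantees for $\Phi$, $\Phi$-$\Delta$, and $I$ follow from the four properties in Lemma 2. Neither the order of eliminations nor the choice among splitting actions enters the argument. The exponential-family assumption serves only to define the cluster representatives and verify (P3) and (P4). Any other choice of representatives that preserves these properties, including one for multidimensional families, inherits Theorems 1 and 2.

## Appendix: Miscellaneous Proofs

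### A. Proof of Proposition 1

Strict Jensen's inequality, (1), and (P4) give $D>0$. Start the clock at the beginning of the iteration and let $\tau$ be its length. Continue its scores past $\tau$ as random walks.

For $t\in(0,1)$, let $\rho_t<1$ be the maximum of $\mathbb E_{f_\theta^a}[R_{j\theta}^t]$ over the rivals $j$. By (P2) and Markov's inequality,
$$\mathbb P_\theta(\tau>n)\le\min\{1,\,H2^{t\gamma}\rho_t^n\}.$$
Summing over $n$ gives $\mathbb E_\theta[\tau]\le t\gamma/\log(1/\rho_t)+O(1)$ for fixed $t$. As $t\downarrow0$, $(R_{j\theta}^t-1)/t$ decreases to $\ln R_{j\theta}$. Monotone convergence therefore gives $t^{-1}\log(1/\rho_t)\to D$, and so $\limsup\mathbb E_\theta[\tau]/\gamma\le1/D$.

Conversely, let $j$ attain $D$, and let $\tau'$ be the first time that $L_{\theta j}\ge\gamma$. The strong law of large numbers gives $\tau'/\gamma\to1/D$ almost surely. We have $\tau\ge\tau'$ unless $\theta$ is discarded in this iteration. By the argument of Lemma 3, that has probability at most $(H-1)2^{-\gamma}$. Hence $\liminf\mathbb E_\theta[\tau]/\gamma\ge1/D$. ∎

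### B. Proof of Theorem 3

The link with decision trees comes from [8] and [1]. We realize it with explicit sample distributions.

Hyafil and Rivest [16] proved the following problem NP-complete. The input is a finite set $\mathcal H$, tests $b_a:\mathcal H\to\{0,1\}$, and an integer $B$. The question is whether some decision tree using these tests identifies every element and has cost $C=\sum_h\operatorname{depth}(h)\le B$.

We may assume that no test is constant and that the tests separate all pairs. We may also restrict to trees in which every test splits the elements reaching it.

Let action $a$ under hypothesis $h$ return the bit $b_a(h)$, flipped with probability $q=1/\lceil4H^3/\delta\rceil$. This Bernoulli model has polynomial size and satisfies (A1)–(A3). Moreover, $(1-q)/q\ge2^\gamma$.

By induction, under any of the three rules, each iteration starts with zero scores among the alive hypotheses and ends after one sample. Its survivors are exactly the alive hypotheses that agree with the observed bit. Deterministic action rules are therefore the same as decision trees, and $N\le H-1$. Randomized rules are mixtures of these and cannot do better.

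Under $h$, we have $N=\operatorname{depth}(h)$ unless a bit is flipped, which has probability at most $Hq$. Summing over $h$ gives
$$\big|H\,\mathbb E[N]-C\big|\le H^3q\le\tfrac14.$$
Since $C$ is an integer, a deterministic rule minimizing $\mathbb E[N]$ is a minimum-cost tree. In particular, a tree of cost at most $B$ exists if and only if $\min\mathbb E[N]\le(B+\frac14)/H$. ∎
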